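# The Cost of an Unknown Repetition Bound in Active Learning of Nondeterministic Finite State Machines

Claude

*Autonomous unpublished manuscript*

Algorithms for learning observable nondeterministic finite state machines (ONFSMs) repeat each output query $k$ times, where $k$ is assumed large enough to expose every possible response. Pacharoen, Aoki, Bhattarakosol, and Surarerks asked how $k$ should be chosen. If either $k$ or the number $n$ of states is known, $O(n\log k)$ equivalence queries suffice. We show that knowing neither can be exponentially more expensive. Fix $c\ge2$, and consider any learner, possibly randomized, that asks $O(pn^c)$ output queries on machines with $p$ inputs when two repetitions suffice and counterexamples have length at most $n$. If its conjectures have polynomial size, it needs $\Omega(k^{1/c}/\log^2k)$ equivalence queries on some binary machine with $O(\log^2k)$ states. Conversely, we give such learners that ask $O(n\log k+(kn^\gamma\log(kn)/p)^{1/c})$ equivalence queries, with $\gamma=2$ deterministically and $\gamma=1$ in expectation with randomization. For every sufficiently large $p$, each bound is optimal up to a constant factor for some $n$ and $k$, even if conjectures may have any size. We also give a one-state machine on which the algorithm $L^*_{NM}$ can run forever when the assumption on $k$ fails.

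## 1. Introduction

Active automata learning builds a finite state model of a system from experiments. In Angluin's algorithm $L^*$ [1] and its descendants, a *Learner* asks a *Teacher* two kinds of questions. An *output query* runs the system on an input sequence. An *equivalence query* submits a conjectured model, which is either accepted or refuted by a counterexample. The method of Rivest and Schapire [2] learns a deterministic machine with $n$ states and $p$ inputs from $n$ equivalence queries and $O(pn^2+n\log m)$ output queries, where $m$ bounds the length of counterexamples. The small number of equivalence queries matters because each one stands for a conformance test or a call to a model checker.

A nondeterministic system may answer one input sequence in several ways. The *complete testing assumption* [3] states that $k$ repetitions expose all of them. El-Fakih et al. [4] learned ONFSMs under this assumption. Pacharoen et al. [5] made $k$ a parameter of their algorithm $L^*_{NM}$ and counted each repetition. As $k$ is unknown in practice, they start with a small value and increase it when a counterexample contradicts the observations. They leave the efficient selection of $k$ open.

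Later work handles incomplete observations by approximation [6], by sampling from a probabilistic model [7], or by revising conflicting data [8]. General query lower bounds are known for deterministic machines [9, 10]. To our knowledge, none of these works determines the cost of not knowing $k$.

The closest lower bound is Angluin's theorem that equivalence queries alone do not suffice to learn automata in polynomial time [11]. Our binary machines are a variant of her construction, and Lemma 10 follows her cut-and-paste argument. The new difficulty is that our Learner can replay counterexamples and eventually see every output. We must keep it from noticing that it should repeat its queries more often. The logarithmic factor in our bounds arises from averaging over scales, as in the restart strategies of Luby, Sinclair, and Zuckerman [12]. We also use the standard shattering argument [13] and the link between consistent automata and graph coloring [14].

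In this paper, we study Learners that are given neither $n$ nor $k$ and that ask $O(pn^c)$ output queries when $k=2$ and $m\le n$. We prove the following for every fixed $c\ge2$.

(i) There are such Learners that ask
$$O\Big(n\log k+\Big(\frac{kn^\gamma\log(kn)}{p}\Big)^{1/c}\Big)\tag{1}$$
equivalence queries. Here $\gamma=2$ for a deterministic Learner, and $\gamma=1$ for a randomized one, in expectation (Theorem 5).

(ii) If conjectures have polynomial size, the exponent $1/c$ of $k$ cannot be lowered, even with two inputs, two outputs, and $O(\log^2k)$ states (Theorem 11).

(iii) For large input alphabets and suitable $n$ and $k$, bound (1) is optimal for both values of $\gamma$, including the logarithm in its second term. This holds for conjectures of any size (Theorem 14).

Thus a polynomial-time Learner that keeps the quadratic bound of Rivest and Schapire needs about $\sqrt k$ equivalence queries on machines for which $O(\log^2k)$ would suffice if $k$ were known.

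Section 2 fixes the model. Section 3 gives the algorithm and its analysis. Section 4 gives a counterexample to the termination claim of [5] and then proves the lower bounds. Section 5 discusses what remains open.

## 2. Background

Logarithms are to base two, and $[t]=\{1,\dots,t\}$. We take $k,m\ge2$ throughout.

**Definition 1 (ONFSM).** Let $I$ and $O$ be finite sets of inputs and outputs, with $p=|I|$ and $\Sigma=I\times O$. An *ONFSM* $M$ has a finite set of states, an initial state, and transitions labelled by $\Sigma$, with at most one transition for each state and label. Words over $\Sigma$ are called *traces*. The prefix-closed language $\mathscr L(M)$ consists of the traces that label paths from the initial state.

Targets are completely specified, meaning that every state has a transition for every input. Conjectures are ONFSMs and may be partially specified.

**Definition 2 (Teacher).** A Teacher for $M$ answers an output query $x\in I^+$ with one trace of $\mathscr L(M)$ whose input sequence is $x$. It answers a conjecture $H$ with *yes* if $\mathscr L(H)=\mathscr L(M)$, and otherwise with a trace in the symmetric difference. It is *$k$-complete* if, for every $x$, any $k$ consecutive answers to $x$ include all traces of $\mathscr L(M)$ with input sequence $x$.

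As in [5], each repetition counts as one output query. For a randomized Learner, the target and the Teacher's strategy are fixed before any coins are tossed.

**Definition 3 (frugal Learner).** Let $c\ge2$ and $C\ge1$. A Learner that is given only $I$ and $O$ is *$(C,c)$-frugal* if the following hold for every $n\ge2$, every target with at most $n$ states, and every 2-complete Teacher.

(i) It obtains the answer *yes* with probability one.

(ii) The expected number of output queries that it asks while all counterexamples so far have length at most $n$ is at most $Cpn^c$.

It has *polynomial conjectures* if all conjectures submitted in the period described in (ii) have at most $n^C$ states.

The definition concerns 2-complete Teachers only. Against other Teachers, a frugal Learner may ask any number of output queries, or give up.

## 3. Inference of ONFSMs with an Unknown Bound

Let the target have at most $n$ states and language $\mathscr L$, and let the Teacher be $k$-complete. The algorithm runs in phases, using $\kappa=2,4,8,\dots$ repetitions. Each phase follows [2], with an added test of whether the states found so far are really different.

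### 3.1. Observation Table

The Learner stores all answers. Put $A_R(w)=1$ if the trace $w$ is among the first $R$ answers to its input sequence, and $A_R(w)=0$ otherwise. Put $A_R(\epsilon)=1$. Evaluating $A_R$ on all traces with a given input sequence costs at most $R$ queries in total. If $A_R(w)=1$, then $w\in\mathscr L$, and the converse holds when $R\ge k$.

Within a phase, write $A=A_\kappa$. The table consists of two lists of traces, $S$ and $E$. The *row* of a trace $u$ is $(A(ue))_{e\in E}$. The elements $s$ of $S$ satisfy $A(s)=1$ and have pairwise different rows.

A *successor* is a trace $sa$ with $s\in S$, $a\in\Sigma$, and $A(sa)=1$. The table is *closed* if every successor has the same row as some element of $S$. The conjecture then has state set $S$ and initial state $\epsilon$. For each successor $sa$, it has an $a$-transition from $s$ to the element with the same row as $sa$.

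For distinct $s,s'\in S$, take the first $e\in E$ with $A(se)\ne A(s'e)$. The *witness* of this pair is whichever of $se$ and $s'e$ has value 0.

### 3.2. The Algorithm

An *audit* takes place whenever $|S|$ reaches a value $t=2^h$ with $h\ge1$. For each $b=2,4,\dots,t$, it selects pairs of distinct elements among the first $b$ elements of $S$.

- The deterministic version ($\gamma=2$) selects all pairs.
- The randomized version ($\gamma=1$) selects $\lambda b$ pairs independently and uniformly, where $\lambda=\lceil c\rceil+1$.

It evaluates $A_R$ on the witness of each selected pair, with
$$R=\Big\lceil\frac{\kappa pt^c}{h\,b^\gamma}\Big\rceil.\tag{2}$$
The audit *fails* if any of these values is 1.

```
input: the alphabets I and O
(1) for κ = 2, 4, 8, ... do                        // one phase
(2)   S := (ε); E := ()
(3)   loop
(4)     while some successor u has a row different from all rows of S do
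(5)       append u to S
(6)       if |S| is a power of two and the audit fails, abandon the phase
(7)     submit the conjecture H; if the answer is yes, return H
(8)     process the counterexample as in Section 3.3
```
*Algorithm 1: Learning without knowledge of $n$ or $k$.*

### 3.3. Counterexample

If the counterexample belongs to $\mathscr L(H)$, call it $w$. Then $w\notin\mathscr L$, so $A(w)=0$. Otherwise, let $w$ be its shortest prefix outside $\mathscr L(H)$. In this second case $w\in\mathscr L$, and we abandon the phase if $A(w)=0$.

If the phase continues, write $w=a_1\cdots a_j$. For $0\le i<j$, let $s_i$ be the state of $H$ after $a_1\cdots a_i$, and put $\alpha_i=A(s_ia_{i+1}\cdots a_j)$. The pair $(\alpha_0,\alpha_{j-1})$ is $(0,1)$ in the first case and $(1,0)$ in the second. Binary search therefore finds an $i$ with $\alpha_{i-1}\ne\alpha_i$, using $O(\log m)$ evaluations of $A$. We append $a_{i+1}\cdots a_j$ to $E$.

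The successor $s_{i-1}a_i$ previously had the row of $s_i$. Its row now differs from every row of $S$, so line 5 is executed again. Hence a phase that ends with $|S|=t$ has $|E|\le t$ and submits at most $t$ conjectures.

### 3.4. Correctness

**Proposition 4.** *(i) A phase with $\kappa\ge k$ keeps $|S|\le n$ and ends with the answer yes.*

*(ii) Suppose that an audit uses $R\ge k$ for some $b\ge2n$. If $\gamma=2$, it fails. If $\gamma=1$, it fails with probability at least $1-2^{-(c+1)}$, conditional on the preceding run.*

*Proof.* If two elements of $S$ reach the same target state, their witness belongs to $\mathscr L$, since the same suffix was observed after the other element.

If $\kappa\ge k$, then $A$ is the characteristic function of $\mathscr L$. No witness belongs to $\mathscr L$, so no audit fails and the elements of $S$ reach different states. Section 3.3 does not abandon the phase either. Each counterexample enlarges $S$, which proves (i).

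For (ii), suppose that $b_q$ of the first $b$ elements reach state $q$. The number of ordered pairs of distinct elements that reach the same state is
$$\sum_qb_q(b_q-1)\ge b^2/n-b\ge b.$$
Such pairs therefore form at least a $1/b$ fraction of all pairs, and selecting one makes the audit fail. The randomized version misses them with probability at most $(1-1/b)^{\lambda b}\le2^{-(c+1)}$. □

### 3.5. Complexity

**Theorem 5.** *Fix $c\ge2$ and put $\Lambda=\log(kn)$. Against a $k$-complete Teacher, Algorithm 1 learns the target with the number of equivalence queries given in (1) and with*
$$O\big(k(1+\Lambda^2/p)(pn^c+n\log m)\big)$$
*output queries. The bounds hold in the worst case for $\gamma=2$ and in expectation for $\gamma=1$. For some $C$ depending only on $c$, the algorithm is $(C,c)$-frugal and has polynomial conjectures.*

*Proof.* Consider a phase that reaches final size $|S|=t$. Its table involves at most $t(p+1)(t+1)$ input sequences, and its counterexamples involve $O(t\log m)$ more. By (2), an audit at size $t'$ costs $O(\kappa pt'^c)$ queries. Audits occur at powers of two, so the whole phase costs
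$$O\big(\kappa(pt^c+t\log m)\big)\tag{3}$$
output queries.

Let $b_*$ be the power of two in $[2n,4n)$. Let $\tau\ge b_*$ be the least power of two such that
$$\kappa p\tau^c/\log\tau\ge kb_*^\gamma.\tag{4}$$
The left side increases along powers of two. Thus Proposition 4(ii) applies to every audit at size at least $\tau$. For $\gamma=2$, this gives $t\le\tau$. For $\gamma=1$, it gives $\Pr[t>2^i\tau]\le2^{-(c+1)(i+1)}$ for all $i\ge0$. In both cases the phase ends with probability one, $\mathbb E[t^c]\le2\tau^c$, and $\mathbb E[t]\le2\tau$.

If $\tau>b_*$, then $\tau'=\tau/2$ violates (4). Hence $\tau'\le\tau'^c/\log\tau'<16kn^2$, so $\log\tau'\le6\Lambda$. Substituting this into the violated inequality shows that, in all cases,
$$\tau^c=O(n^c+\theta n^\gamma),\qquad\text{where }\theta=\frac{k\Lambda}{\kappa p}.\tag{5}$$

There are fewer than $\log k$ phases with $\kappa<k$. By Proposition 4(i), there is at most one further phase, and it has $\kappa<2k$ and $t\le n$. Summing $\tau=O(n+(\theta n^\gamma)^{1/c})$ over the phases gives (1), because $\theta^{1/c}$ decreases geometrically.

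Since $\gamma\le c$, (5) also gives $\tau^c=O((1+\theta)n^c)$ and $\tau=O((1+\theta)n)$. The expectation of (3) is therefore $O((\kappa+k\Lambda/p)(pn^c+n\log m))$. Summing gives the bound on output queries.

Against a 2-complete Teacher there is only one phase, and $t\le n$. Applying (3) to the part of the run in which counterexamples have length at most $n$ proves the last assertion. □

**Remark 6.** If $k$ is known, one phase with $\kappa=k$ and no audits uses at most $n$ equivalence queries. If $n$ is known, we can omit the audits and abandon a phase as soon as $|S|>n$, which uses $O(n\log k)$ equivalence queries. Both variants ask $O(k(pn^2+n\log m))$ output queries.

## 4. Lower Bounds

When its table keeps growing, a Learner must decide whether it faces a large machine or has missed some outputs of a small one. This section measures how long that ambiguity can last. Throughout, $O=\{0,1\}$.

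### 4.1. Example

The algorithm $L^*_{NM}$ [5, Algorithm 1] stops in two situations: the Teacher answers *yes*, or a prefix of the counterexample is recorded in the table with a different value. It is claimed in [5] that the algorithm stops even if the complete testing assumption fails. Theorem 12 there addresses only the closing of each table, and the claim is false for the outer loop.

**Proposition 7.** *There is a one-state target and a Teacher, violating the complete testing assumption, against which $L^*_{NM}$ runs forever for every value of its repetition parameter.*

*Proof.* Let $I=\{a\}$, and let the only state have loops $a/0$ and $a/1$. Fix an infinite binary sequence $\sigma$ that is not ultimately periodic. The Teacher always answers $a^j$ with the first $j$ symbols of $\sigma$.

Every table entry is a singleton, so every conjecture is a deterministic machine with one input. Its output is ultimately periodic, and the Teacher can return a prefix of $\sigma$ as a counterexample. This agrees with every recorded value, so neither stopping condition is ever met. □

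Every finite part of this run is also a run against a deterministic machine that prints a long prefix of $\sigma$. We now obtain the same ambiguity from Teachers that do satisfy the assumption.

### 4.2. Decoys

For $K\subseteq I^\ell$, let $M_K$ be the following target. On every input sequence, it can output all zeros. On an input sequence with a prefix in $K$, it can also produce the *marked trace*, which has output 1 at position $\ell$ and 0 elsewhere. It has no other traces, so each input sequence has at most two responses. A conjecture *marks* $w\in I^\ell$ if its language contains the marked trace of $w$.

A *decoy* for $P\subseteq I^\ell$ is a Teacher for $M_P$ that alternates between the two responses whenever there are two. It is thus 2-complete. It has a *rule* that, for some conjectures, names a word of $I^\ell$ whose marked trace is returned as the counterexample. When the rule names no word, the decoy gives a fixed correct answer.

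**Lemma 8.** *Let $P\subseteq K\subseteq I^\ell$ and $k\ge2$. For every decoy for $P$, there is a $k$-complete Teacher for $M_K$ that gives the same answers as long as*

*(i) each word of $K\setminus P$ is a prefix of fewer than $k$ output queries, and*

*(ii) on each conjecture, the rule names a word outside $K\setminus P$.*

*Proof.* If $x$ has a prefix in $K\setminus P$, return the marked trace on every $k$th repetition of $x$, and zeros otherwise. Answer all other output queries as the decoy does. This is $k$-complete. Answer a conjecture as the decoy does whenever that answer is correct for $M_K$, and give any correct answer otherwise. Under (ii), the decoy's answer is correct, since $M_P$ and $M_K$ agree on the marked trace of the named word. □

Fix a $(C,c)$-frugal Learner and a number $g$. Call a run against a decoy *good* if the rule names a word for each of the first $g$ conjectures and at most $T$ output queries precede the $g$th. An *early failure* occurs if, after at most $T$ output queries, the rule names no word for one of the first $g$ conjectures.

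In both constructions below, $P$ is taken from a random list $w_1,\dots,w_t$, which the rule inspects in order. An index is *closed* until the rule first inspects it, and *open* afterwards. In the *blind run*, output queries are answered using only the words of $P$ with open indices. This run depends only on the Learner's coins and on the data of open indices, so those data may be drawn as the indices are opened. A *hit* is an output query that has a word with a closed index as a prefix.

**Lemma 9.** *Suppose that $M_P$ always has at most $n'$ states, where $n'\ge\ell$, and let $T=10Cpn'^c$. Suppose that, given the data of the open indices, each word with a closed index is uniform on a set of at least $V$ words. Then*
$$\Pr[\text{the run is not good}]\le\frac1{10}+\frac{Tt}{V}+\Pr[\text{the blind run has an early failure before any hit}].$$

*Proof.* With probability one the Learner reaches *yes*, so there is a first conjecture for which the rule names no word. Stop at that conjecture or at the $g$th, whichever comes first. All earlier counterexamples have length $\ell\le n'$. By Markov's inequality, more than $T$ output queries have been asked with probability at most $1/10$. Otherwise, the run is good or has an early failure.

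The real and blind runs coincide until the first hit. Each output query of the blind run is a hit with probability at most $t/V$. A union bound completes the proof. □

We say that a target and a Teacher *force $g$ counterexamples* if the Learner receives at least $g$ of them with probability at least $3/5$.

### 4.3. Binary Machines

Let $I=\{0,1\}$ and $\ell=2rd$. Write a word of $I^\ell$ as $x_1y_1\cdots x_ry_r$, with blocks of length $d$. Call it *diagonal* if $x_i=y_i$ for all $i$, and *far* if $x_i\ne y_i$ for all $i$.

**Lemma 10.** *A conjecture with at most $s$ states that marks no far word marks at most a fraction $rs2^{-d}$ of the diagonal words.*

*Proof.* The transitions with output 0 form a partial deterministic automaton over $I$. Call a block *solitary* at state $q$ if it leads from $q$ to a state that no other block reaches from $q$. At most $s$ blocks are solitary at $q$.

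In a uniform diagonal word, $x_i$ is independent of everything before it. Hence, with probability at least $1-rs2^{-d}$, no $x_i$ is read from a state at which it is solitary. If such a word were marked, we could replace each $x_i$ by a different block leading to the same state. The resulting word would be far and marked. □

**Theorem 11.** *Let a Learner, possibly randomized, be $(C,c)$-frugal with polynomial conjectures for $I=O=\{0,1\}$. For every sufficiently large $k$, some target with $O(\log^2k)$ states and some $k$-complete Teacher force $\Omega(k^{1/c}/\log^2k)$ counterexamples. The constants depend only on $C$ and $c$.*

*Proof.* Put
$$r=\lceil\log k\rceil,\qquad d=\lceil(C+3)\log k\rceil,\qquad g=t=\Big\lfloor\frac1\ell\Big(\frac{k}{200C}\Big)^{1/c}\Big\rfloor.$$
Let $P$ consist of independent uniform diagonal words $w_1,\dots,w_g$. A prefix tree with a sink realizes $M_P$ with at most $g(\ell-1)+2$ states. We can thus take $n'=g\ell\le\sqrt k$, which gives $T=20Cn'^c\le k/10$.

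The rule names the lexicographically first far word that the conjecture marks, if there is one. Otherwise, it names the first $w_i$ that the conjecture does not mark, if there is one.

Consider the blind run before any hit, up to the first failure of the rule. It agrees with the real run, so its conjectures have at most $k^C$ states. An early failure requires one of the first $g$ conjectures to mark no far word and yet mark the first word with a closed index. Indeed, otherwise the rule names a word each time and opens at most one new index.

That first closed word is uniform and independent of the conjecture. By Lemma 10, the probability of an early failure before any hit is at most $grk^C2^{-d}\le k^{-2}$. Also $V=2^{rd}\ge k^3$, so $Tt/V\le1/k$. By Lemma 9, the run is good with probability at least $9/10-o(1)$.

Choose $v_1,\dots,v_r\in\{0,1\}^d$ uniformly and independently of each other and of this run. Put
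$$K=\{x_1y_1\cdots x_ry_r:\ \langle v_i,x_i\rangle\equiv\langle v_i,y_i\rangle\pmod 2\text{ for all }i\}.$$
Then $P\subseteq K$. Apart from a sink, $M_K$ needs to store only a position and one parity bit, so it has at most $2\ell+1=O(\log^2k)$ states.

A far word belongs to $K$ with probability $2^{-r}$. Up to the $g$th counterexample, a good run therefore violates condition (ii) of Lemma 8 with probability at most $g2^{-r}\le k^{-1/2}$. It satisfies condition (i) because $T<k$. Hence the Teacher of Lemma 8 gives $g$ counterexamples with probability at least $9/10-o(1)$. By averaging, this holds for some fixed $w_1,\dots,w_g$ and $v_1,\dots,v_r$. □

On these targets, Theorem 5 gives $k^{1/c}(\log k)^{O(1)}$ equivalence queries, whereas Remark 6 gives $O(\log^3k)$ if either parameter is known. Theorem 11 also limits any repair of the nontermination in Proposition 7.

**Corollary 12.** *Let a Learner as in Theorem 11 be allowed to stop with "no solution" against Teachers that are not 2-complete. For every large $n$, there is a target with at most $n$ states and a Teacher, $k$-complete for some $k$, against which the Learner asks $2^{\Omega(\sqrt n)}$ equivalence queries with probability at least $3/5$.*

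*Proof.* Definition 3 permits this behavior. Apply Theorem 11 with $k=2^{\lfloor\varepsilon\sqrt n\rfloor}$ for a small constant $\varepsilon>0$. □

### 4.4. Machines with Many Inputs

We now allow conjectures of any size. Fix a $(C,c)$-frugal Learner. Let $\gamma=2$ if it is deterministic, and $\gamma=1$ otherwise.

Put $\ell=\lceil c\rceil+3$. For an integer $1\le g\le p/40$, put $t=20g$ and $T=10Cp(\ell t)^c$. Since $Tt\le10C\ell^cp^{c+2}$, there is a constant $p_0=p_0(C,c)$ such that
$$Tt\le\tfrac1{10}(p/2)^\ell\qquad\text{whenever }p\ge p_0.\tag{6}$$
The next lemma uses one decoy to conceal targets of several sizes at once.

**Lemma 13.** *Let $p\ge p_0$, and let $2\le N_1<\dots<N_J$ be powers of two. Put*
$$D=20T/J,\qquad k_j=\max\{2,\lceil D/N_j^\gamma\rceil\}.$$
*For some $j$, a target with at most $\ell N_j$ states and a $k_j$-complete Teacher force $g$ counterexamples.*

*Proof.* *The machines.* Choose independent uniform injections $\pi_1,\dots,\pi_\ell:[t]\to I$ and an independent uniform subset $U\subseteq[t]$. Put $w_i=\pi_1(i)\cdots\pi_\ell(i)$ and $P=\{w_i:i\in U\}$. For a coloring $\chi:[t]\to[N]$ with $N\ge2$, put
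$$K_\chi=\{\pi_1(i_1)\cdots\pi_\ell(i_\ell):\ i_1,\dots,i_\ell\in U,\ \chi(i_1)=\dots=\chi(i_\ell)\}.$$
Then $P\subseteq K_\chi$, with equality when $\chi$ is injective. A letter and its position determine at most one index. Hence $M_{K_\chi}$ needs to store only a position and a color, and it has at most $(\ell-1)N+2\le\ell N$ states. In particular, $M_P$ has at most $n'=\ell t$ states.

A word $w\in I^\ell\setminus P$ that belongs to some $K_\chi$ involves at least two different indices. Fix two of them and call this pair the *edge* of $w$. Then $w\notin K_\chi$ whenever $\chi$ gives different colors to the ends of its edge.

*The decoy.* The rule names the first $w_i$ on whose marked trace the conjecture and $M_P$ disagree. In the blind run, each newly opened index gives a disagreement with conditional probability $1/2$, because its membership in $U$ is a fresh fair bit. Thus the first $g$ conjectures open at most $2g$ indices in expectation. An early failure requires all $t$ indices to be open, so it has probability at most $2g/t=1/10$.

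Each word with a closed index is uniform on at least $(p-t)^\ell\ge(p/2)^\ell$ words. By Lemma 9 and (6), the run is good with probability at least $7/10$.

*Frequently repeated words.* For $w\in I^\ell$, let $f(w)$ count the queries with prefix $w$ among the first $\lfloor T\rfloor$ output queries to the decoy. Put $Z_j=\{w:f(w)\ge k_j\}$. The numbers $D/N_j^\gamma$ decrease by a factor of at least two, so for each $w$,
$$\sum_{j:\,w\in Z_j}D/N_j^\gamma\le2f(w).$$
Summing over $w$ gives
$$\frac1J\sum_{j=1}^J\frac{|Z_j|}{N_j^\gamma}\le\frac{2T}{JD}=\frac1{10}.\tag{7}$$

The rule names only words $w_i$, and $w_i\in K_\chi$ holds exactly when $w_i\in P$. A good run therefore satisfies condition (ii) of Lemma 8 up to the $g$th counterexample, for every $\chi$. It also satisfies condition (i), with $k=k_j$, provided that
$$Z_j\cap(K_\chi\setminus P)=\emptyset.\tag{8}$$

*Randomized Learners.* Choose $j$ uniformly and then $\chi:[t]\to[N_j]$ uniformly, independently of the run. The ends of an edge receive the same color with probability $1/N_j$. By (7) with $\gamma=1$, condition (8) fails with probability at most $1/10$. The Teacher of Lemma 8 thus gives $g$ counterexamples with probability at least $3/5$. By averaging, we can fix the injections, $U$, $j$, and $\chi$.

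*Deterministic Learners.* Fix the injections and $U$ so that the run is good. By (7) with $\gamma=2$, some $j$ has $|Z_j|\le N_j^2/10$. The edges of the words in $Z_j\setminus P$ form a graph on $[t]$ with fewer than $\binom{N_j+1}{2}$ edges. An optimal coloring of a graph has an edge between every two color classes, so this graph has a proper coloring $\chi$ with at most $N_j$ colors. This coloring satisfies (8), and Lemma 8 applies. □

**Theorem 14.** *Let a Learner be $(C,c)$-frugal, with conjectures of any size. Let $\gamma=2$ if it is deterministic, and $\gamma=1$ otherwise.*

*(a) There is $\eta=\eta(C,c)>0$ such that, for all $p$, all $n\ge2\lceil c\rceil+6$, and all $k\ge2$, some target with at most $n$ states and some $k$-complete Teacher force*
$$\big\lfloor\eta\min\{p,\ (kn^\gamma/p)^{1/c}\}\big\rfloor$$
*counterexamples.*

*(b) Fix $0<\mu<\nu<1$. For every sufficiently large $p$, there are $n\in[p^\mu,p^\nu]$ and $k$ with $kn^\gamma=\Theta(p^{c+1}/\log p)$, possibly depending on the Learner, such that some target with at most $n$ states and some $k$-complete Teacher force*
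$$\Omega\Big(n\log k+\Big(\frac{kn^\gamma\log(kn)}p\Big)^{1/c}\Big)$$
*counterexamples. The constants depend only on $C$, $c$, $\mu$, and $\nu$.*

*Proof.* (a) Choose $\eta\le\min\{1/40,1/p_0\}$ with $200C(20\ell\eta)^c\le(2\ell)^{-2}$, and let $g$ be the stated number. We may assume that $g\ge1$, which implies $p\ge p_0$. Take $J=1$, and let $N_1$ be the largest power of two not exceeding $n/\ell$. Then $N_1\ge\max\{2,n/(2\ell)\}$, and
$$D=200Cp(20\ell g)^c\le(2\ell)^{-2}kn^\gamma\le kN_1^\gamma.$$
Hence $k_1\le k$, and the Teacher of Lemma 13 is $k$-complete.

(b) Take $g=\lfloor p/40\rfloor$, and let the $N_j$ be all powers of two with $p^\mu\le\ell N_j\le p^\nu$. Then $J=\Theta(\log p)$ and $D=\Theta(p^{c+1}/\log p)$. For large $p$, every $D/N_j^\gamma$ is at least 2.

Let $j$ be given by Lemma 13, and put $n=\ell N_j$ and $k=k_j$. Then $kn^\gamma=\Theta(D)$ and $\log(kn)=\Theta(\log p)$. The second term of the stated bound is thus $\Theta(p)=\Theta(g)$, and the first is $O(p^\nu\log p)=o(g)$. □

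Randomization therefore helps by a polynomial factor. For example, take $c=2$, $n=\lceil\sqrt p\rceil$, and $k=p^2$. Deterministic frugal Learners need $\Omega(p)$ equivalence queries, while the randomized version of Algorithm 1 asks $O(p^{3/4}\sqrt{\log p})$ in expectation.

**Remark 15.** Theorem 11 and the case $\gamma=1$ of Theorem 14(a) do not need a Teacher that counts repetitions. Suppose that the Learner meets the requirements of Definition 3 against decoys that choose between their two responses by a fair coin. Let the Teacher for $M_K$ copy such a decoy, except that it shows the marked trace independently with probability $1/k$ on inputs with a prefix in $K\setminus P$. Every possible response then has probability at least $1/k$ in every trial. The proofs carry over with one change. An output query separates the two runs with probability at most $T/k\le1/10$ in Theorem 11, and at most $T/(kN_1)\le1/20$ in Theorem 14(a).

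## 5. Discussion and Conclusions

We have answered the question of [5] on selecting $k$ for Learners that stay efficient when few repetitions are needed. Waiting for a counterexample to contradict the table is not enough, because that may never happen. Testing the distinctions between states is enough, and the schedule (2) attains the best possible exponent of $k$ for polynomial conjectures. For large input alphabets, it is optimal up to a constant factor in the sense of Theorem 14(b).

Some restriction on the conjectures or on the parameters is necessary in the lower bounds. With conjectures of unlimited size, the halving algorithm [13] asks no output queries, and its number of equivalence queries is polynomial in $n$, $p$, and $|O|$, whatever the value of $k$.

For a fixed input alphabet, we have not determined the exact dependence on $n$. We have also not shown that the term $n\log k$ in (1) is necessary. Finally, the choices of our Teachers depend on the input sequence read so far. The lower bounds do not cover systems whose output probabilities are promised to depend only on the current input and the state of the minimal ONFSM.
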